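# Nonexistence of optimal solutions for the stationary Navier–Stokes equations with distributed and Neumann controls when part of the boundary is not observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gunzburger, Hou, and Svobodny proved that $L^4$ tracking over the whole flow domain has a minimizer for the stationary Navier–Stokes equations with distributed and Neumann controls. We ask how much of the domain the tracking term may ignore. It may ignore any compact part of the interior. Two planar examples show that, in general, it may ignore no part of the boundary. In the first, the domain is convex and $C^\infty$, the data are $C^\infty$, and the target is zero. There is no global minimizer once a neighborhood of an arbitrarily small cap goes unobserved. In the second, the domain is convex with one corner, and there is no global minimizer for any open observation region whose closure misses that point. Both examples work for every viscosity and every finite tracking exponent. The domains and data are specially constructed, and the Robin coefficient vanishes exactly on the cap or at the corner.

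## 1. Introduction

We consider a velocity $u$, a pressure $p$, a distributed control $g_d$, and a boundary control $g_b$ related by

$$-\nu\Delta u+u\cdot\nabla u+\nabla p=f+g_d\quad\text{in }\Omega,\tag{1.1}$$

$$\operatorname{div}u=0\quad\text{in }\Omega,\tag{1.2}$$

$$-pn+\nu(\nabla u+\nabla u^T)n+\nu\alpha u=h+g_b\quad\text{on }\Gamma.\tag{1.3}$$

Here $\Omega\subset\mathbb R^d$ is a bounded domain with boundary $\Gamma$ and outward normal $n$. The viscosity $\nu>0$, the coefficient $\alpha\ge0$, and the forces $f,h$ are given. For an open observation region $\omega\subset\Omega$, an exponent $1\le r<\infty$, and a target $u_0$, the functional to be minimized is

$$J_{\omega,r}(u,g_b,g_d)=\frac1r\int_\omega|u-u_0|^r+\frac12\int_\Gamma|g_b|^2+\frac12\int_\Omega|g_d|^2.\tag{1.4}$$

Gunzburger, Hou, and Svobodny [6, Theorem 2.1] proved that a minimizer exists when $\omega=\Omega$, $r=4$, and $\Omega$ is convex or $C^{1,1}$. (They use an equivalent, componentwise $L^4$ norm.) They go on to localize the controls, but always observe all of $\Omega$.

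With a no-slip condition in place of (1.3), the choice of $\omega$ would not affect existence, because the energy estimate bounds the state in terms of the control. Under (1.3), the energy balance contains the flux $\frac12\int_\Gamma(u\cdot n)|u|^2$, which has no sign. In [6] it is the tracking term that controls this flux.

The difficulty is well known for open boundaries [7]. Lanzendörfer and Hron [9] exhibited traction and do-nothing problems for which they find two solutions or none. In control problems, existence has been recovered by constraining the control or the state [3, 5]. Vexler and Wagner [11] recovered it in the evolutionary case by using an $L^4$ tracking term over the whole space-time cylinder. These are sufficient conditions. We know of no earlier result that decides whether the observation has to reach the whole boundary.

We show that in general it does. Observation of any collar of $\Gamma$, with $r>d$, is enough (Theorem 2.1). On the other hand, in a suitable smooth convex planar domain, with $\alpha$ vanishing on a small cap, the infimum can be zero and unattained when the cap is not observed (Theorem 2.2). If one convex corner is allowed, the cap can be replaced by a single point (Theorem 5.1).

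The examples rest on a property of the symmetric stress in (1.3): a shear flow exerts no tangential viscous stress on a line that it crosses at $45^\circ$. Near such an inflow direction, the term $\nu\alpha u$ can balance an enormous shear. Tilting the flow toward $45^\circ$ sends its speed to infinity on one side of a streamline, while the speed stays locally bounded on the other side.

To turn these flows into admissible states, we use classical tools: Rayleigh's pressure equation, the freedom to prescribe vorticity at inflow [13], outflow boundary layers [10, 12], and asymptotic summation [8]. The device of taking as force the residual of a repeatedly corrected singular flow is familiar from forced blow-up constructions such as [2].

The paper is arranged as follows. In §2 we formulate the problem, prove the existence result, and state the main theorem. In §3 we construct the shear flow and solve three linear problems. In §4 we assemble the minimizing sequence. In §5 we treat the corner and the drag functional of [6].

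We write $X=(x_1,x_2)$ for points of the plane. The letters $C,c,N,K$ denote positive constants that may change from line to line and never depend on the small parameter $\varepsilon$. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$.

## 2. The optimization problem and the existence or nonexistence of optimal solutions

Let $f\in L^2(\Omega)$ and $h\in L^2(\Gamma)$. As in [6], a triple $(u,g_b,g_d)\in H^1(\Omega)\times L^2(\Gamma)\times L^2(\Omega)$ is *admissible* if $\operatorname{div}u=0$ and there is $p\in L^2(\Omega)$ such that

$$\int_\Omega\Big[\nu(\nabla u+\nabla u^T):\nabla v+(u\cdot\nabla u)\cdot v-p\operatorname{div}v\Big]+\nu\int_\Gamma\alpha u\cdot v=\int_\Omega(f+g_d)\cdot v+\int_\Gamma(h+g_b)\cdot v\tag{2.1}$$

for all $v\in H^1(\Omega)$. By a minimizer we always mean a global minimizer among admissible triples.

A small change in the argument of [6] shows that the interior need not be observed.

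**Theorem 2.1.** *Let $d=2$ or $3$, let $\Omega$ be Lipschitz, and let $0\le\alpha\in L^\infty(\Gamma)$ be nonzero. Suppose that $\omega$ contains all points of $\Omega$ within some positive distance of $\Gamma$, that $d<r<\infty$, and that $u_0\in L^r(\omega)$. Then $J_{\omega,r}$ has a minimizer.*

*Proof.* The triple $(0,-h,-f)$ is admissible. Along a minimizing sequence, the controls and $\|u\|_{L^r(\omega)}$ are bounded. Choose a smooth function $\zeta$ that equals $1$ near $\Gamma$ and is supported in the collar. Since $\operatorname{div}u=0$,

$$\Big|\int_\Omega(u\cdot\nabla u)\cdot u\Big|=\frac12\Big|\int_\Omega u\cdot\nabla(\zeta|u|^2)\Big|\le C\|u\|_{L^4(\omega)}^2\|u\|_{H^1}.$$

Taking $v=u$ in (2.1) and using Korn's inequality gives $\|u\|_{H^1}\le C+C\|u\|^2_{L^4(\omega)}$. This bounds $u$ in $H^1$ if $r\ge4$.

If $d<r<4$, choose $q<\infty$ with $H^1\subset L^q$ and $1/r+1/q<1/2$. Interpolation between $L^r(\omega)$ and $L^q(\omega)$ gives $\|u\|_{L^4(\omega)}\le C\|u\|_{H^1}^a$ with $a<1/2$, so $u$ is again bounded in $H^1$.

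The inf-sup condition bounds the pressures. The compact embedding $H^1\subset L^4$ lets us pass to a weak limit in (2.1), and $J_{\omega,r}$ is weakly lower semicontinuous. ∎

We now describe the domains of the main example. From here through §5.1, $d=2$. Parametrize $\Gamma$ counterclockwise by arclength $s$, with $s=0$ at the origin, and write $n=(\cos\varphi(s),\sin\varphi(s))$. Put $\sigma(s)=e^{-1/s}$ for $s>0$ and $\sigma(0)=0$. We assume the following for some $0<s_0\le1/2$.

**(H1)** The curve $\Gamma$ is convex and $C^\infty$, its curvature $\varphi'$ is positive except at the origin, and
$$\varphi(s)=\tfrac{3\pi}4+\operatorname{sgn}(s)\,\sigma(|s|)^2\qquad\text{for }|s|\le s_0.$$

**(H2)** The coefficient $\alpha\in C^\infty(\Gamma)$ is zero where $x_2\ge0$ and positive where $x_2<0$, and $\alpha(s)=\sigma'(s)$ for $0<s\le s_0$.

We call $\overline\Omega\cap\{x_2\ge0\}$ the *cap*.

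Up to translation, such curves are $C^1$-dense among smooth closed convex curves of positive curvature. Indeed, one modifies $\varphi$ on a short interval around the point where $\varphi=3\pi/4$. By the implicit function theorem, a small change of $\varphi$ elsewhere restores the closing condition $\int n\,ds=0$.

For the ellipse with horizontal semiaxis $b$ and vertical semiaxis $1$, the corresponding cap has diameter at most $3b^2$. The cap can therefore be arbitrarily small, even compared with the inradius of $\Omega$.

**Theorem 2.2.** *Assume* (H1) *and* (H2)*, and let $\nu>0$ and $\delta>0$. There exist $f\in C^\infty(\overline\Omega)$ and $h\in C^\infty(\Gamma)$, both vanishing for $x_2\le-\delta$, with the following properties.*

*(i) There are smooth admissible triples $(u^{(j)},g_b^{(j)},g_d^{(j)})$ such that $u^{(j)}=0$ for $x_2\le-\delta$ and*
$$g_d^{(j)}\to0\ \text{ in }C^\infty(\overline\Omega),\qquad g_b^{(j)}\to0\ \text{ in }L^2(\Gamma).$$
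*Moreover, $|u^{(j)}|\to\infty$ at every point of $\Omega$ with $x_2>0$.*

*(ii) If $(u,0,0)$ is admissible, then $u$ does not vanish on any nonempty open subset of $\Omega\cap\{x_2<-\delta\}$.*

*Consequently, for $u_0=0$, every nonempty open $\omega\subset\Omega\cap\{x_2<-\delta\}$, and every $1\le r<\infty$, the infimum of $J_{\omega,r}$ is zero and is not attained.*

The proof occupies §§3 and 4. Multiplying $u$ by $\nu$, and the pressure, forces, and controls by $\nu^2$, carries viscosity $1$ to viscosity $\nu$. We therefore take $\nu=1$ in the constructions.

*Remark 1.* No stronger norm on $\omega$ restores existence, since the states in (i) vanish identically there.

*Remark 2.* The theorem does not exclude local minimizers. Its proof uses both controls and the vanishing of $\alpha$ on the cap. We do not know whether there are similar tracking examples with $\alpha$ strictly positive, or with $d=3$.

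## 3. A shear flow and its correctors

Let $\tau$ be the counterclockwise unit tangent. We write

$$\mathcal M(u,p)=-\Delta u+u\cdot\nabla u+\nabla p,\qquad \mathcal T(u,p)=-pn+(\nabla u+\nabla u^T)n+\alpha u,$$

and set $\mathcal T_n=\mathcal T\cdot n$ and $\mathcal T_\tau=\mathcal T\cdot\tau$.

### 3.1. The shear flow

For small $\varepsilon>0$, introduce the tilted frame

$$e=(\cos\varepsilon^2,-\sin\varepsilon^2),\qquad e^\perp=(\sin\varepsilon^2,\cos\varepsilon^2),\qquad x=X\cdot e,\quad y=X\cdot e^\perp .$$

Put $\theta=\varphi+\varepsilon^2$. In this frame,

$$n=(\cos\theta,\sin\theta),\qquad\tau=(-\sin\theta,\cos\theta),\qquad dy/ds=\cos\theta.$$

The *top* is the point of $\overline\Omega$ at which $y$ takes its largest value $y_{\rm top}$.

Fix $y_0>0$, independent of $\varepsilon$, so small that all boundary points with $\cos\theta<0$ and $-2y_0\le y\le0$ lie on the arc $0\le s\le s_0/2$. The upper inflow and outflow arcs are

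$$\Gamma^-=\Gamma\cap\{y>-2y_0,\ \cos\theta<0\},\qquad\Gamma^+=\Gamma\cap\{y>-2y_0,\ \cos\theta>0\}.$$

Every shear flow $Z(y)e$ satisfies

$$\mathcal M(Ze,0)=-Z''e,\qquad\mathcal T_\tau(Ze,0)=Z'\cos2\theta-\alpha Z\sin\theta.\tag{3.1}$$

On the arc $0\le s\le s_0$, set $\gamma=\theta-3\pi/4=\sigma^2+\varepsilon^2$. There $dy/ds\le-1/\sqrt2$, so we may define a profile $W$ by

$$\log W(y(s))=\frac12\int_s^{s_0}\chi(2s'/s_0)\,\alpha(s')\cot\big(2\gamma(s')\big)\,ds'.\tag{3.2}$$

Extend $W$ by constants to $y\ge0$ and to $y\le y(s_0)$. Since $\alpha$ vanishes to infinite order at $s=0$, the function $W$ is smooth on $\mathbb R$. It is nondecreasing, and $W\ge1$. Put

$$\ell=W'/W,\qquad L=1+\log W.$$

**Lemma 3.1.** *We have*

$$\ell\cos2\theta=\alpha\sin\theta\quad\text{on }\Gamma^-,\tag{3.3}$$

$$\frac{c}{\sigma(s)+\varepsilon}\le L(y(s))\le\frac{C}{\sigma(s)+\varepsilon}\quad\text{for }0\le s\le s_0,\tag{3.4}$$

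$$|\ell^{(k)}|\le C_kL^{2k+2}\quad\text{for all }k\ge0.\tag{3.5}$$

*Proof.* On $\Gamma^-\cap\{y\ge0\}$ both sides of (3.3) vanish. On the rest of $\Gamma^-$ we have $\ell\cos\theta=-\frac12\alpha\cot2\gamma$. Since $\cos2\theta=\sin2\gamma$ and $\sin2\theta=-\cos2\gamma$, this is (3.3).

The function $\alpha\cot2\gamma$ is comparable to $\sigma'/(\sigma+\varepsilon)^2$, and integration gives (3.4). Differentiating (3.2) gives $|\ell^{(k)}|\le C_k\gamma^{-k-1}$, and $\gamma^{-1}\le CL^2$ by (3.4). ∎

We shall use three consequences.

First, $L$ is comparable to $1/\varepsilon$ on $\{y\ge0\}$. On $\{y\le-\delta'\}$ it is bounded uniformly in $\varepsilon$, for each $\delta'>0$.

Second, $|(1/L)'|\le C$. Hence, for a small fixed $c_0$, both $L$ and $W$ vary by bounded factors within distance $4c_0L^{-2}$ of any point.

Third, because $W$ is nondecreasing, for all $a>0$ and $N\ge0$,

$$(L^NW^{-a})(y')\le C_{a,N}\,(L^NW^{-a})(y)\qquad\text{whenever }y'\ge y.\tag{3.6}$$

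### 3.2. Two classes of functions

Each round of corrections will gain a power of $W$ and lose only powers of $L$. The following classes record this. Their members are families of scalar or vector functions indexed by $\varepsilon$.

We write $F\in S^m$ if $F\in C^\infty(\overline\Omega)$ and, for each $k$, there are $C,N$ with

$$|\nabla^kF|\le CL^NW^m.$$

The class $S^m(\Gamma)$ is defined in the same way with derivatives in $s$. Then $W^m\in S^m$ and $L\in S^0$. Differentiation preserves $S^m$, and orders add under multiplication.

A member of $S^{-1}$ is bounded in every $C^k(\overline\Omega)$, uniformly in $\varepsilon$. A member of $S^m$ supported in $\{y\le-y_0\}$ belongs to $S^{-1}$. The same statements hold on $\Gamma$.

Near $\Gamma$ we use coordinates $(s,t)$, where $t$ is the distance to $\Gamma$. In these coordinates,

$$\nabla=\tau\,(1-t\varphi')^{-1}\partial_s-n\,\partial_t.$$

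The *collar* is the set $t\le2c_0L(y(s))^{-2}$, and its cutoff function is

$$\chi_c=\chi\big(tL(y(s))^2/c_0\big)\in S^0.$$

In the collar, $W$ and $L$ are comparable to their values at the foot point. In particular, each $b\in S^m(\Gamma)$ has the extension $\chi_cb\in S^m$.

An *outflow set* is a family of closed subsets of $\Gamma^+$ on which $\cos\theta\ge cL^{-K}$ for some $c,K$. We write $F\in B^m$ if $F\in C^\infty(\overline\Omega)$ is supported in the part of the collar over an outflow set and, for each $j,k,l$, there are $C,N$ with

$$|\partial_s^k\partial_t^lF|\le CL^NW^{m+l}(1+Wt)^{-j}.\tag{3.7}$$

Here $W$ and $L$ are evaluated at the foot point. The definitions give

$$\partial_sB^m\subset B^m,\quad\nabla B^m\subset B^{m+1},\quad tB^m\subset B^{m-1},\quad(S^a+B^a)B^m\subset B^{a+m}.$$

Traces of members of $B^m$ lie in $S^m(\Gamma)$, and $\bigcap_mB^m\subset S^{-1}$.

### 3.3. Three linear problems

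The first corrector removes an interior residual and a normal stress.

**Lemma 3.2.** *Let $m\in\{0,1\}$, $F\in S^m$, and $b\in S^m(\Gamma)$. There exist a solenoidal $v\in S^{m-1}$ and $q\in S^m$ such that*

$$W\partial_xv+W'(v\cdot e^\perp)e+\nabla q=F\quad\text{in }\Omega,\qquad q=b\quad\text{on }\Gamma.\tag{3.8}$$

*Proof.* Let $q$ solve $\operatorname{div}\big(W^{-2}(F-\nabla q)\big)=0$ with $q=b$ on $\Gamma$. Then $\tilde q=q-\chi_cb$ vanishes on $\Gamma$ and satisfies

$$-\Delta\tilde q+2\ell\,\partial_y\tilde q=G\in S^m.$$

Choose $N$ with $|G|\le CL^NW^m$. Let $Q(y)$ vanish at the lowest value of $y$ in $\overline\Omega$ and satisfy

$$Q'(y)=W(y)^2\int_y^{y_{\rm top}}L^NW^{m-2}\,dy'.$$

Then $-Q''+2\ell Q'=L^NW^m$. By (3.6), $0\le Q'\le CL^NW^m$. Since $L^NW^m$ is nondecreasing, also $0\le Q\le CL^NW^m$. The maximum principle gives $|\tilde q|\le CQ$.

Now rescale a disc of radius $c_0L^{-2}$ to unit size. By (3.5), the rescaled drift is bounded in every $C^k$. Interior and boundary Schauder estimates [4, Chapter 6] therefore give $q\in S^m$.

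Since $\Omega$ is convex, there is a function $\eta$, vanishing at the top, with

$$(\partial_y\eta,-\partial_x\eta)=W^{-2}(F-\nabla q)\in S^{m-2}.$$

Integrating along segments from the top and using (3.6), we obtain $\eta\in S^{m-2}$.

Let $x=\xi(y)$ describe the segment joining the top to a lowest point of $\overline\Omega$. Set

$$\Phi(x,y)=\int_{\xi(y)}^x\eta(x',y)\,dx',\qquad v=\big(\partial_y(W\Phi),-\partial_x(W\Phi)\big).$$

The paths of integration lie in $\overline\Omega$, the weights are constant on them, and $\xi$ is affine with bounded slope. Thus $\Phi\in S^{m-2}$ and $v\in S^{m-1}$. Finally,

$$W\partial_xv+W'(v\cdot e^\perp)e=W^2(\partial_y\eta,-\partial_x\eta)=F-\nabla q.\qquad∎$$

The second corrector removes a tangential stress at inflow.

**Lemma 3.3.** *Let $b\in S^0(\Gamma)$ have compact support in a part of $\Gamma^-$ on which $|\cos\theta\cos2\theta|\ge cL^{-K}$. There is $Z(y)\in S^0$ with $\mathcal T_\tau(Ze,0)=b$ on $\Gamma^-$. It vanishes above the highest point of the support of $b$.*

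*Proof.* Use $y$ as the coordinate on $\Gamma^-$ and extend $\beta=b/\cos2\theta$ by zero. Since $\partial_y=(\cos\theta)^{-1}\partial_s$, the hypothesis gives $\beta(y)\in S^0$. Put

$$Z(y)=-W(y)\int_y^{y_{\rm top}}\frac{\beta}{W}\,dy'.$$

By (3.6), $|Z|\le CL^N$. The equation $Z'=\ell Z+\beta$ gives the bounds on the derivatives. Together with (3.1) and (3.3), it also gives the boundary condition. ∎

The third corrector is a boundary layer at outflow.

**Lemma 3.4.** *Let $F\in B^{m+1}$, and let $b\in S^m(\Gamma)$ be supported in an outflow set. There exist $\Psi\in B^{m-2}$ and $\pi\in B^m$ such that the solenoidal field*

$$z=-\partial_t\Psi\,\tau-(1-t\varphi')^{-1}\partial_s\Psi\,n\in B^{m-1}$$

*satisfies*

$$-\Delta z+W\partial_xz+\nabla\pi-F\in B^m,\qquad\mathcal T_\tau(z,\pi)-b\in S^{m-1}(\Gamma),\qquad\mathcal T_n(z,\pi)\in S^m(\Gamma).$$

*Both $\Psi$ and $\pi$ vanish on every normal segment on which $F$ and $b$ vanish.*

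*Proof.* Put $\kappa(s)=W(y(s))\cos\theta(s)$. On an outflow set, $\kappa$ is positive and $\kappa^{\pm1}$ satisfy the estimates of $S^{\pm1}(\Gamma)$. Hence $e^{-\kappa t}$ satisfies (3.7) with order $0$.

Extend $F$ by zero beyond the collar and define, for $t\ge0$,

$$Y=be^{-\kappa t}+\int_0^te^{-\kappa(t-t')}(F\cdot\tau)(s,t')\,dt',\qquad w=\int_t^\infty Y\,dt',$$

$$\Psi=\chi_c\int_t^\infty w\,dt',\qquad\pi=\int_t^\infty F\cdot n\,dt'.$$

Each of these integrations gains one power of $W$ in (3.7). For the convolution, use $1+Wt\le(1+W(t-t'))(1+Wt')$. Thus $Y,w,\Psi,\pi$ have orders $m,\ m-1,\ m-2,\ m$, respectively, and

$$-\partial_t^2w-\kappa\,\partial_tw=F\cdot\tau,\qquad-\partial_tw|_{t=0}=b,\qquad-\partial_t\pi=F\cdot n.$$

Where $\chi_c\ne1$ we have $Wt\ge cW^{1/2}$. The errors caused by the cutoff therefore lie in every class $B^j$.

The normal component of $z$ lies in $B^{m-2}$. In the collar, $We\cdot n-\kappa$ is $t$ times a function satisfying the estimates of $S^1$. Consequently, modulo terms of order $m$,

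$$\Delta z=\partial_t^2w\,\tau,\qquad W\partial_xz=-\kappa\,\partial_tw\,\tau,\qquad\nabla\pi=-\partial_t\pi\,n.$$

This proves the interior assertion. On $\Gamma$, modulo $S^{m-1}(\Gamma)$, we have $\mathcal T_\tau=-\partial_tw$ and $\mathcal T_n=-\pi$. ∎

## 4. Construction of the minimizing sequence

### 4.1. Approximate solutions

**Proposition 4.1.** *Assume* (H1) *and* (H2)*. There are smooth pairs $(u_\varepsilon,p_\varepsilon)$ with*

$$\operatorname{div}u_\varepsilon=0,\qquad u_\varepsilon-We\in S^0+B^0,\qquad p_\varepsilon\in S^1+B^1,$$

*and smooth functions $g_\varepsilon$ supported in $\Gamma\cap\{y>0\}$, such that*

$$\mathcal M(u_\varepsilon,p_\varepsilon)\in S^{-1},\qquad\mathcal T(u_\varepsilon,p_\varepsilon)-g_\varepsilon\tau\in S^{-1}(\Gamma),\qquad\|g_\varepsilon\|_{L^2(\Gamma)}\le C\varepsilon.$$

*Proof.* We start from $(We,0)$ and add correctors. At each stage the velocity is $U=We+V$ with $V\in S^0+B^0$, so that $\nabla V\in S^0+B^1$. The operator $\mathcal T$ is linear. Adding $(z,\pi)$ changes $\mathcal M$ by

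$$-\Delta z+W\partial_xz+W'(z\cdot e^\perp)e+\nabla\pi+V\cdot\nabla z+z\cdot\nabla V+z\cdot\nabla z.\tag{4.1}$$

By the rules of §3.2, the expression (4.1) lies in

* $F+S^{m-1}+B^m$ for the corrector of Lemma 3.2;
* $S^0+B^1$ for the corrector of Lemma 3.3, for which the two terms containing $W$ vanish;
* $F+B^m$ for the corrector of Lemma 3.4, provided $m\le1$.

The table lists the residuals after each of the steps described below.

| Step | $\mathcal M$ | $\mathcal T_n$ | $\mathcal T_\tau$ |
|---|---|---|---|
| start | $S^1$ | $S^1$ | $S^1$ |
| 1 | $S^1+B^1$ | $S^1$ | $S^0$ |
| 2 | $S^0+B^1$ | $S^0$ | $S^0$ |
| 3 | $S^0+B^1$ | $S^0$ | $g_\varepsilon+b^++S^{-1}$ |
| 4 | $S^0+B^0$ | $S^0$ | $g_\varepsilon+S^{-1}$ |
| 5 | $S^{-1}+B^0$ | $S^{-1}$ | $g_\varepsilon+S^{-1}$ |
| 6 | $S^{-1}$ | $S^{-1}$ | $g_\varepsilon+S^{-1}$ |

Before correcting a tangential residual, we always multiply it by a fixed cutoff that equals $1$ for $y\ge-y_0$ and $0$ for $y\le-3y_0/2$. The part left uncorrected lies in $S^{-1}(\Gamma)$.

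*Step 1.* By (3.1) and (3.3), $\mathcal T_\tau(We,0)$ vanishes on $\Gamma^-$. It also vanishes in a fixed neighborhood of the top, where $W'=\alpha=0$. On the rest of $\Gamma^+$ we have $\cos\theta\ge c$. We cancel it there by Lemma 3.4 with $m=1$ and $F=0$.

*Step 2.* We apply Lemma 3.2 with $m=1$ to cancel the $S^1$ part of $\mathcal M$ and the normal residual.

*Step 3.* The tangential residual is now some $b\in S^0(\Gamma)$. Lemma 3.3 does not apply near the two points where $\theta=\pi/2$ and $\theta=3\pi/4$. Both lie in $\{y>0\}$. Although the velocity there is exponentially large in $1/\varepsilon$, the residual satisfies $|b|\le C\varepsilon^{-N}$ for some $N$. We may therefore leave it uncorrected on two very short arcs.

With this $N$, set

$$K=2N+4,\qquad g_\varepsilon=\Big[\chi\Big(\frac{\theta-\pi/2}{\varepsilon^K}\Big)+\chi\Big(\frac{\theta-3\pi/4}{\varepsilon^K}\Big)\Big]b.$$

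The first cutoff lives on an arc of length $O(\varepsilon^K)$, since the curvature at the top is positive. On the support of the second, (H1) gives $s<0$ and $\sigma(|s|)^2\ge\varepsilon^2/2$. Hence $\theta'=2\sigma(|s|)^2/s^2\ge\varepsilon^2$ there, and that support has length at most $4\varepsilon^{K-2}$. It follows that

$$\|g_\varepsilon\|^2_{L^2(\Gamma)}\le C\varepsilon^{K-2-2N}=C\varepsilon^2.$$

Both cutoffs belong to $S^0(\Gamma)$, because $L\ge c/\varepsilon$ on their supports.

On the support of $b-g_\varepsilon$ in $\Gamma^-$, we have $|\cos\theta\cos2\theta|\ge cL^{-K}$. For $y\ge0$ this follows from the choice of the cutoffs, and for $y<0$ from $\gamma\ge cL^{-2}$. We cancel this part of the residual by Lemma 3.3.

The resulting $Z$ vanishes for $y>y_{\rm top}-c\varepsilon^{2K}$. Near the top, $y_{\rm top}-y$ is comparable to $\cos^2\theta$ on both sides. Hence the tangential residual $b^+\in S^0(\Gamma)$ that remains to be corrected on $\Gamma^+$, including the contribution of $Ze$, is supported in an outflow set.

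*Step 4.* We apply Lemma 3.4 with $m=0$ to cancel $b^+$ and the $B^1$ part of $\mathcal M$.

*Step 5.* We apply Lemma 3.2 with $m=0$ to cancel the $S^0$ part of $\mathcal M$ and the normal residual.

*Step 6.* We apply Lemma 3.4 with $b=0$, successively for $m=-1,-2,\dots$. The application with index $m$ lowers the layer part of $\mathcal M$ from $B^{m+1}$ to $B^m$. It leaves the $S^{-1}$ part unchanged and alters $\mathcal T$ by a member of $S^m(\Gamma)$. This produces $\Psi_m\in B^{m-2}$ and $\pi_m\in B^m$, all supported over one outflow set.

We sum these terms in the manner of [8, Proposition 18.1.3]:

$$(\Psi,\pi)=\sum_{m\le-1}\big[1-\chi\big(W(y(s))/R_m\big)\big](\Psi_m,\pi_m).$$

Since $L^N/W\to0$ as $W\to\infty$, we can choose $R_m\to\infty$, independently of $\varepsilon$, with the following property. The term with index $m$ satisfies (3.7) for $j+k+l\le|m|$, with its orders raised by one, with $N=0$, and with $C=2^m$.

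For each $\varepsilon$ the sum is finite. Each discarded piece is supported where $W\le2R_m$, so it lies in every class $B^j$. Therefore, for every $i\ge1$, the pair $(\Psi,\pi)$ differs from $\sum_{-i<m\le-1}(\Psi_m,\pi_m)$ by a member of $B^{-i-2}\times B^{-i}$.

We add the corrector defined by $(\Psi,\pi)$. Comparing with the partial sums by means of (4.1), we find that the layer part of $\mathcal M$ lies in $B^{-i+1}$ for every $i$. It therefore lies in $S^{-1}$. ∎

### 4.2. Proof of Theorem 2.2

For each $\delta'>0$, the weights $W$ and $L$ are bounded on $\overline\Omega\cap\{x_2\le-\delta'\}$ as $\varepsilon\to0$. Hence $(u_\varepsilon,p_\varepsilon)$ is bounded there in every $C^k$.

Normalize the stream function of $u_\varepsilon$ to vanish at a fixed point with $x_2<0$. Multiply it, and also $p_\varepsilon$, by a smooth function of $x_2$ that equals $1$ for $x_2\ge-\delta/2$ and $0$ for $x_2\le-\delta$. We keep the notation $(u_\varepsilon,p_\varepsilon)$ for the new pair.

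The residuals change only where $x_2\le-\delta/2$. Thus $\mathcal M(u_\varepsilon,p_\varepsilon)$ and $\mathcal T(u_\varepsilon,p_\varepsilon)-g_\varepsilon\tau$ remain bounded in every $C^k$, and they now vanish for $x_2\le-\delta$. By the Arzelà–Ascoli theorem, along some sequence $\varepsilon\to0$,

$$\mathcal M(u_\varepsilon,p_\varepsilon)\to f\ \text{ in }C^\infty(\overline\Omega),\qquad\mathcal T(u_\varepsilon,p_\varepsilon)-g_\varepsilon\tau\to h\ \text{ in }C^\infty(\Gamma),$$

and $(u_\varepsilon,p_\varepsilon)\to(u_*,p_*)$ smoothly on compact subsets of $\overline\Omega\cap\{x_2<0\}$. These limits define the data $f$ and $h$.

The controls

$$g_d=\mathcal M(u_\varepsilon,p_\varepsilon)-f,\qquad g_b=\mathcal T(u_\varepsilon,p_\varepsilon)-h$$

make $u_\varepsilon$ admissible and tend to zero as stated. For $x_2\ge-\delta/2$ we have $|u_\varepsilon|\ge W-CL^N$. By (3.4), this tends to infinity where $x_2>0$, which proves (i).

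The same lower bound, with (3.4) and $s\le\sqrt2\,|y(s)|$, gives

$$|u_*(X)|\ge c\exp\big(c\,e^{1/(2|x_2|)}\big)\qquad\text{for negative }x_2\text{ near }0.\tag{4.2}$$

In particular, $u_*\notin L^2(\Omega_*)$, where $\Omega_*=\Omega\cap\{x_2<0\}$.

For (ii) we use Aronszajn's unique continuation theorem [1] in the following form. Let $w$ be a smooth vector function on a connected open set, with $|\Delta w|\le C(|w|+|\nabla w|)$ on each compact subset. If $w$ vanishes on a nonempty open subset, then it vanishes identically.

Suppose that $(u,0,0)$ is admissible and that $u=u_*$ on a nonempty open subset of $\Omega_*$. Since $f$ is smooth, $u$ is smooth in $\Omega$. Both fields solve (1.1)–(1.2) in $\Omega_*$ with force $f$. Hence $w=u-u_*$ and $\zeta=\operatorname{curl}w$ satisfy

$$|\Delta w|=|\nabla\zeta|,\qquad\Delta\zeta=u\cdot\nabla\zeta+w\cdot\nabla\operatorname{curl}u_*.$$

Applied to $(w,\zeta)$, the theorem gives $u=u_*$ throughout the convex set $\Omega_*$. This contradicts $u\in L^2(\Omega)$. Since $u_*=0$ for $x_2\le-\delta$, assertion (ii) follows.

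Finally, (i) shows that the infimum of $J_{\omega,r}$ is zero. A minimizer would have zero controls and would vanish on $\omega$, which (ii) excludes. ∎

## 5. A single unobserved point and the drag functional

### 5.1. A convex domain with one corner

The existence theorem of [6] also covers nonsmooth convex domains. In that class the cap can be shrunk to a point.

Let $\Gamma$ be convex and $C^\infty$ except at the origin, with

$$\varphi(s)=\tfrac{3\pi}4+\sigma(s)^2\quad(0<s\le s_0),\qquad\varphi(s)=0\quad(-s_0\le s<0).\tag{5.1}$$

The origin is then a corner of angle $\pi/4$, and $x_2<0$ on $\overline\Omega\setminus\{0\}$. Let $\alpha$ be smooth and positive on $\Gamma\setminus\{0\}$, with

$$\alpha(s)=\sigma'(|s|)\qquad\text{for }0<|s|\le s_0.\tag{5.2}$$

**Theorem 5.1.** *Let $\Omega$ and $\alpha$ be as above, and let $\nu>0$. There exist $f\in C^\infty(\overline\Omega)$, a function $h\in C^\infty(\Gamma\setminus\{0\})$ vanishing to infinite order at $0$, and a target $u_0\in C^\infty(\overline\Omega\setminus\{0\})$ with the following property.*

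*For every nonempty open $\omega\subset\Omega$ with $0\notin\overline\omega$, and every $1\le r<\infty$, the infimum of $J_{\omega,r}$ is zero and is not attained. The same holds for the tracking term $\frac1r\int_\Omega\mu|u-u_0|^r$ with the smooth weight $\mu=\exp(-\exp|X|^{-2})$, which vanishes only at the corner.*

*Proof.* We use the same frame and profile $W$. Lemma 3.1 is unchanged, and the top is now the corner. We decrease $y_0$ so that $\Gamma^+$ lies in the straight side. Then $|\cos\theta|\ge c$ on $\Gamma^\pm$ and $\cos2\theta\ge cL^{-2}$ on $\Gamma^-$. The two short arcs of Step 3 are no longer needed. Instead we shall leave residuals uncorrected in small discs about the corner.

*The classes.* Put $\rho=|X|$, which is comparable to $|y|$ in $\overline\Omega$. By (3.4), $L^{-1}\le C(\rho+\varepsilon)$. Therefore, for $K\ge1$,

$$\rho^{-1}\le CL^K\qquad\text{where }\rho\ge\varepsilon^K.\tag{5.3}$$

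Let $S^m_0$ and $S_0^m(\Gamma)$ consist of the members of $S^m$ and $S^m(\Gamma)$ that vanish for $\rho\le\varepsilon^K$, for some $K$. We require outflow sets to avoid such a disc as well.

Near the corner, we narrow the collar of each side to $t\le|s|/2$ and multiply $\chi_c$ by $\chi(4t/|s|)$. The collar of one side then stays away from the other side. By (5.3), the extra factor costs only powers of $L$ on the supports in question, and $Wt\ge cW^{1/2}$ still holds where the cutoff differs from $1$.

Thus Lemmas 3.3 and 3.4 hold for data vanishing in such a disc, and their correctors vanish in a smaller one.

*Lemma 3.2 at the corner.* Write $F\in R^m$ if $F$ is smooth away from $0$ and, for each $k$, there are $C,N$ with

$$|\nabla^kF|\le CL^NW^m\rho^{3-k}.$$

We claim that for $F\in S^m_0$ and $b\in S^m_0(\Gamma)$, Lemma 3.2 holds with $q\in R^m$ and $v\in R^{m-1}$.

The Dirichlet problem has a solution that is continuous on $\overline\Omega$ and smooth off the corner [4, Chapter 6]. The barrier $Q$ gives $|q|\le CL^NW^m$, as before.

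Take $K\ge2$ such that the data vanish for $\rho\le\varepsilon^K$. In that region $|\ell|\le1$, the function $W$ is comparable to $W(0)$, and $L$ is comparable to $1/\varepsilon$. Let $\psi$ be the polar angle measured from the bisector of the corner, so that $|\psi|\le\pi/8$ in $\Omega$. The function $P=\rho^3\cos(7\psi/2)$ satisfies $P\ge c\rho^3$ and

$$-\Delta P+2\ell\,\partial_yP\ge c\rho-C\rho^2\ge0$$

in the region. Comparison gives $|q|\le C\varepsilon^{-N-3K}W^m\rho^3$ there. Schauder estimates on discs of radius $c\min(\rho,L^{-2})$, together with (5.3), now yield $q\in R^m$.

The stream function $\eta$ vanishes at the corner, so $\eta\in R^{m-2}$. On a segment $y=\text{const}$ in $\overline\Omega$, the values of $\rho$ are comparable and the length is $O(\rho)$. Hence $|\nabla^k\Phi|\le CL^NW^{m-2}\rho^{4-k}$, and $v\in R^{m-1}$. This proves the claim.

*The six steps.* We repeat the proof of Proposition 4.1 with $V\in R^0+B^0$. Note that $S^0_0\subset R^0$ by (5.3). On three occasions we set aside the product of a residual with $\chi(\rho/\varepsilon^K)$.

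At the start we take $K=2$. On $\{\rho\le2\varepsilon^2\}$, both residuals of $(We,0)$ are bounded by

$$C\varepsilon^{-N}\exp(C/\varepsilon-c/\varepsilon^2),$$

which tends to zero. The remaining residuals lie in $S^1_0$ and $S^1_0(\Gamma)$.

The other two occasions follow Steps 2 and 5, where $m=1$ and $m=0$, respectively. After each of these steps, the new interior and boundary residuals that are not layers have $k$th derivatives bounded by $CL^NW^{m-1}\rho^{1-k}$. For large $K$, the parts set aside tend to zero uniformly. By (5.3), the remaining parts lie in $S_0^{m-1}$ and $S_0^{m-1}(\Gamma)$.

Every other product in (4.1) has a factor that vanishes in a disc $\rho\le\varepsilon^K$. Outside such a disc, members of $R^m$ satisfy the estimates of $S^m$. The table in §4.1 is therefore unchanged, with $g_\varepsilon=0$, apart from the terms set aside.

We obtain $u_\varepsilon\in W^{2,\infty}(\Omega)$ and $p_\varepsilon\in W^{1,\infty}(\Omega)$ with $|u_\varepsilon-We|\le CL^N$. Each of their residuals is a member of $S^{-1}$ or $S^{-1}(\Gamma)$ plus a term that tends to zero uniformly.

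*Passage to the limit.* We pass to the limit as in §4.2, omitting the cutoff in $x_2$. This defines $f$, $h$, and $u_0=u_*$. The $S^{-1}$ bounds show that $h$ vanishes to infinite order at $0$.

The controls tend to zero uniformly, and $u_\varepsilon\to u_0$ uniformly on compact subsets of $\overline\Omega\setminus\{0\}$. Thus $\inf J_{\omega,r}=0$. By (3.4), $|u_\varepsilon|\le\exp(Ce^{C/\rho})$ uniformly in $\varepsilon$. Dominated convergence shows that the weighted functional also has infimum zero.

In either case, a minimizer would have zero controls and would agree with $u_*$ on an open set. Unique continuation and (4.2) rule this out. ∎

*Remark.* In Theorem 5.1, a single choice of data defeats every observation region compactly contained in $\Omega$.

### 5.2. The drag functional

The second functional of [6] is

$$\mathcal K(u,g_b,g_d)=\frac\nu2\int_\Omega|\nabla u+\nabla u^T|^2-\int_\Omega f\cdot u+\frac\nu2\int_\Gamma\alpha|u|^2+\frac12\int_\Gamma|g_b|^2+\frac12\int_\Omega|g_d|^2.$$

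It cannot be localized either.

**Corollary 5.2.** *In the setting of Theorem 2.2, suppose that $\omega=\Omega\cap\{x_2<-\delta\}$ is nonempty. Restrict the first two integrals in $\mathcal K$ to $\omega$ and the third to $\Gamma\cap\partial\omega$. The resulting functional has no minimizer.*

*Proof.* Since $f=0$ in $\omega$, the functional is nonnegative. By Theorem 2.2(i), its infimum is zero. At a minimizer the controls would vanish, and $u$ would be a rigid motion in $\omega$ that vanishes on an arc. Then $u=0$ in $\omega$, contrary to Theorem 2.2(ii). ∎

When $\alpha\equiv0$, an elementary example shows that even the unlocalized functional can lack a minimizer. For this case [6, §2] proposes factoring out the rigid motions. The convective term is not invariant under their addition, so we keep the admissible set of §2.

**Proposition 5.3.** *Let $\Omega$ be the unit ball in $\mathbb R^d$, where $d=2$ or $3$. Let $\alpha=0$, $f=0$, and $h=-\lambda x_1x_2n$ with $\lambda\ne0$. Then $h$ has zero total force and torque, but $\mathcal K$ has no minimizer.*

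*Proof.* The total force is $-\lambda\int_\Omega\nabla(x_1x_2)=0$. The torque vanishes because $h$ is radial.

The polynomial $H=\lambda(x_2^3/6-x_1^2x_2/2)$ is harmonic. For $M>0$, the potential flow

$$u=\nabla(Mx_1+H/M),\qquad p=\tfrac12(M^2-|u|^2)=\lambda x_1x_2+O(M^{-2})$$

solves (1.1)–(1.3) with $g_d=0$ and $g_b=O(M^{-1})$. Its cost is $O(M^{-2})$, so $\inf\mathcal K=0$.

A minimizer would have zero controls and velocity $a+AX$ with $A$ skew-symmetric. Its pressure would be $\frac12|AX|^2$ plus an affine function, and would equal $\lambda x_1x_2$ on the unit sphere. Taking even parts, we see that $A^TA$ would differ from the Hessian of $\lambda x_1x_2$ by a multiple of the identity. This is impossible, because $A^TA$ has a multiple eigenvalue and that Hessian has only simple ones. ∎
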